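# Exponential Cost of Separate Sparse-Change Learning in Markov Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse change between two Markov networks can be learned *directly*, by estimating their density ratio, or *separately*, by fitting each network to its own dataset and comparing the fits edge by edge. We ask whether a well-designed separate fit, whose errors cancel in the comparison, can match the direct approach. It cannot. We consider binary networks on $m$ nodes with at most two changed edges, a bounded density ratio and a well-conditioned Fisher information matrix. The direct estimator needs $O(\log m)$ samples. Every separate method is, in the worst case, barely better than a coin toss unless both sample sizes are $e^{\Omega(m)}$. More precisely, for networks of width $B$ and changes of size at least $\kappa$, the optimal sample size of separate methods is $e^{\Theta(B/\kappa)}$ whenever $\log\log m\le B/\kappa\le m$. The upper bound comes from a new fitting rule that allows interactions of any order. For fully observed Ising models, we obtain a gap between $O(\log m)$ and any prescribed power of $m$.

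## 1. Introduction

Many experiments measure one system under two conditions in order to find out which interactions have changed. A common practice is to fit a network to each dataset and compare the results edge by edge. This is convenient: each laboratory can analyze its own data, and a published network can later be compared with any other.

We model the two conditions by Markov networks (MNs) $P$ and $Q$ on $m$ variables that differ in $d$ edges. Liu et al. [1] proposed to skip the individual fits and estimate the ratio $P/Q$ with the Kullback–Leibler importance estimation procedure (KLIEP). Liu, Suzuki, Relator, Sese, Sugiyama and Fukumizu [2] proved that order $d^2\log m$ samples identify the changed edges, given a bounded ratio and conditions on the Fisher information. Their bound does not involve the number of edges of either network. Error bounds for general norms [3] and confidence intervals [4] followed.

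Section 3.4 of [2] concludes that the direct approach is superior for dense networks, because learning a single network becomes harder as it gets denser. That difficulty is real [5], but it does not settle the comparison. A separate method does not have to learn either network. Both fits may be badly wrong, provided that their errors cancel. This leads to our question:

*Can direct change learning be replaced by a suitably designed separate fit, and at what cost in samples?*

In this paper we determine that cost up to a constant factor in the exponent. Let $B$ bound the local fields of both networks, and let $\kappa$ bound the changes from below.

- Every separate method needs $\exp(\Omega(\min(m,B/\kappa)))$ samples from *each* network, on a class where KLIEP needs $O(\kappa^{-2}\log m)$ (Theorem 1). The two fitting rules may be arbitrary, may differ from each other, and may share random seeds.
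- One explicit separate method succeeds with $\exp(O(B/\kappa))\log m$ samples, whatever the order of the unchanged interactions (Theorem 2).
- If both networks must be Ising models, separate methods can still need more than any prescribed power of $m$ (Theorem 3).

The closest lower bounds are those of Gangrade, Nazer and Saligrama [6]. They show that, over bounded-degree Ising models with no condition on the Fisher information, detecting a sparse change is about as hard as learning a whole network. Their bounds apply to direct methods too, so they do not distinguish the two approaches. We know of no earlier lower bound for all separate methods on a class of MNs where a direct method succeeds.

On the positive side, subtracting the single-network estimates of [7, 8] costs $e^{O(B)}\mathrm{poly}(1/\kappa)\log m$ samples for Ising models. Extensions of those estimators require interactions of bounded order. Theorem 2 removes this requirement, and Theorem 1 shows that $1/\kappa$ must then enter the exponent.

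Section 2 defines the two approaches and Section 3 states the main results. Section 4 proves the lower bound, and Section 5 extends it to Ising models. Section 6 discusses consequences and limitations. The remaining proofs are in the Appendix.

## 2. Direct and Separate Change Learning between Markov Networks

### 2.1 Problem Formulation

An MN is a strictly positive distribution on $\{-1,1\}^m$, with factors of any order. Let $E=\{(u,v):u>v\}$, and let $f_t(x)=x_ux_v$ for $t=(u,v)\in E$. The *tilt* of a distribution $Q$ by $\theta\in\mathbb R^E$ is
$$
Q_\theta(x)=\frac{Q(x)\exp(\theta^\top f(x))}{N(\theta)},\qquad N(\theta)=\mathbb E_Q\exp(\theta^\top f).
$$
Ising models are the tilts of the uniform distribution.

We observe independent datasets $X_p$ and $X_q$, consisting of $n_p$ i.i.d. samples from $P$ and $n_q$ from $Q$, where $P=Q_{\theta^*}$. The goal is to find $S=\{t:\theta^*_t\ne0\}$. As in the analysis of [2], the model specifies the change and leaves the form of $Q$ free.

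### 2.2 Direct Density-Ratio Estimation

Let $\hat P$ and $\hat Q$ be the empirical distributions. We use sparse KLIEP with a side constraint, which guarantees that a minimizer exists:
$$
\hat\theta\in\operatorname*{argmin}_{\|\theta\|_1\le\rho}\ \ell(\theta)+\lambda\|\theta\|_1,\qquad 
\ell(\theta)=-\theta^\top\mathbb E_{\hat P}f+\log\mathbb E_{\hat Q}\exp(\theta^\top f). \tag{1}
$$

### 2.3 Separate Estimation

**Definition 1.** A *separate method of complexity $k$* specifies, for each edge $t$, two maps $g_p,g_q$ from datasets to $\mathbb R^k$ and a comparison $\phi:\mathbb R^{2k}\to\{0,1\}$. The comparison is a function of the signs (negative, zero or positive) of $k$ polynomials of degree at most $k$. The edge is declared changed when
$$\phi\big(g_p(X_p),g_q(X_q)\big)=1.$$
The triple $(g_p,g_q,\phi)$ may be random, independently of the data. It may depend on $m,n_p,n_q$ and on all the constants in our assumptions.

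The fitting maps are unrestricted. They need not be consistent, efficiently computable, or derived from a likelihood. Complexity $2$ already covers:

- thresholding the difference of two fitted weights;
- a Wald test based on two estimates and their variances;
- checking whether an edge appears in exactly one fitted graph.

Some restriction on $\phi$ is needed. One real number can encode a whole dataset, so an unrestricted comparison could run KLIEP itself.

## 3. Sample Complexity of Separate Sparse-Change Detection

### 3.1 Notations

Write $x^{\oplus u}$ for $x$ with coordinate $u$ flipped. The *width* of an MN $Q$ is
$$
\max_{x,u}\ \tfrac12\left|\log\frac{Q(x)}{Q(x^{\oplus u})}\right|.
$$
For an Ising model this is the largest total absolute weight at a node. A fully connected network with weights of constant size has width of order $m$.

The matrices $\mathrm{Cov}_Q[f]$ and $\mathrm{Cov}_P[f]$ are the population Hessians of $\ell$ at $0$ and $\theta^*$. We call them Fisher information matrices. Total variation distance is denoted by $\mathrm{TV}$.

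### 3.2 Assumptions

**Assumption 1 (Bounded Sparse Change).** $P=Q_{\theta^*}$, where $|S|\le d$, $\|\theta^*\|_1\le\rho$, and $|\theta^*_t|\ge\kappa$ for all $t\in S$.

In particular, $e^{-2\rho}\le P/Q\le e^{2\rho}$.

**Assumption 2 (Dependency).** Each of $\mathrm{Cov}_P[f]$ and $\mathrm{Cov}_Q[f]$ is within $\tau$, entrywise, of a symmetric matrix with all eigenvalues in $[\gamma,1/\gamma]$.

The strongest case is $\tau=0$, in which both matrices are well conditioned in every direction.

**Assumption 3 (Bounded Width).** $P$ and $Q$ have width at most $B$.

The direct approach does not need Assumption 3. The following benchmark is a standard consequence of the method of [9]; compare [2, 3, 4]. We prove it in Appendix A.5 so that both approaches are judged under the same assumptions.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold with $d\tau\le\gamma/64$. There is a constant $C=C(\rho,\gamma)$ with the following property. If*
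$$n:=\min(n_p,n_q)\ge C(d^2+d\kappa^{-2})\log m$$
*and $\lambda=24e^{3\rho}\sqrt{8\log m/n}$, then $\{t:|\hat\theta_t|>\kappa/2\}=S$ with probability at least $1-8m^{-3}$.*

### 3.3 Necessary Conditions for Successful Change Detection

**Theorem 1.** *For every $k\ge1$ and $\eta\in(0,1/2)$ there are positive constants $\rho,\gamma,c,B_0$, depending only on $k$ and $\eta$, such that the following holds. Let $\kappa\in(0,1]$ and $m,B\ge B_0$, and suppose that*
$$
\min(n_p,n_q)\le\exp\big(c\min(m,B/\kappa)\big). \tag{2}
$$
*Fix an edge $t_0$ and a separate method of complexity $k$. Then there is a pair $(P,Q)$ such that:*

- *Assumptions 1–3 hold with $d=2$ and $\tau=0$;*
- *the method decides correctly whether $t_0\in S$ with probability at most $1/2+\eta$.*

With $\kappa=1$ and $B=m$, Proposition 1 and Theorem 1 give a gap between $O(\log m)$ and $e^{\Omega(m)}$ samples.

### 3.4 Sufficient Conditions for Successful Change Detection

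We now construct a fit whose errors do cancel. For $t=(u,v)$, define the scaled marginal log odds ratio
$$
o_t(Q)=\tfrac14\sum_{a,b=\pm1}ab\,\log Q(x_u=a,x_v=b).
$$
Given an accuracy $\varepsilon$, put $\nu=\varepsilon/(2\rho)$ and $r=2B/\nu+\rho$. Let
$$\Omega_t=\{\omega\in\mathbb R^E:\omega_t=0,\ \|\omega\|_1\le r\},$$
and let $Z_t$ consist of the members of $\Omega_t$ supported on edges incident to $v$. The fitted weight is
$$
g_t(Q)=\max_{\omega\in\Omega_t}\ \min_{\zeta\in Z_t}\ \big\{o_t(Q_{\omega+\zeta})-\nu\|\omega\|_1\big\}. \tag{3}
$$
We set $g_t=0$ if one of the four cells in $o_t$ is empty. The maximization absorbs changes on the other edges. The minimization stops it from creating an unbounded indirect association between $u$ and $v$.

**Theorem 2.** *Let $B,\rho\ge1$ and $\varepsilon\in(0,1]$. Suppose that $P=Q_{\theta^*}$ with $\|\theta^*\|_1\le\rho$, and that Assumption 3 holds. If*
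$$\min(n_p,n_q)\ge\exp(82B\rho/\varepsilon)\log m,$$
*then, with probability at least $1-8m^{-3}$,*
$$
\max_{t\in E}\big|g_t(\hat P)-g_t(\hat Q)-\theta^*_t\big|\le\varepsilon .
$$

See Appendix A.6 for the proof. Taking $\varepsilon=\kappa/3$ and thresholding at $\kappa/2$ gives a separate method of complexity $2$ that recovers $S$. Together with Theorem 1, this yields the following.

**Corollary 1.** *Fix $k\ge2$ and take $\rho,\gamma,B_0$ from Theorem 1 with $\eta=1/5$. Consider the pairs satisfying Assumptions 1–3 with $d=2$, $\tau=0$, $\kappa\le1$ and $m,B\ge B_0$. Let $n_{\rm sep}$ be the least $n=n_p=n_q$ at which some separate method of complexity $k$ recovers $S$ with probability at least $3/4$ on all these pairs. If $\log\log m\le B/\kappa\le m$, then*
$$\log n_{\rm sep}=\Theta(B/\kappa).$$

### 3.5 Discussions

First, the obstruction is statistical. If $P$ and $Q$ were known, the separate fit $2^{-m}\sum_xf_t(x)\log Q(x)$ would recover $\theta^*_t$ exactly by subtraction. It is unusable because it depends on configurations that are never sampled.

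Second, density is not the only cause. Fix $B\ge B_0$ and let $(\log m)^2\le n\le e^{cm}$. The smallest change that separate methods can resolve is then of order $1/\log n$. KLIEP resolves changes of order $\sqrt{\log m/n}$.

Finally, (2) involves the smaller sample size. Unlimited data from one network do not help a separate method.

## 4. Proof of the Lower Bound

### 4.1 The Proof Outline of the Main Theorem

The idea resembles the Penrose staircase. Imagine a long cycle of networks in which the edge $t_0$ is strengthened at every step. No fitted weight can increase all the way around. Such a cycle cannot exist exactly, but it can if each step also modifies some exponentially rare configurations.

To defeat general comparisons and shared randomness, we replace the cycle by a regular graph of large girth. We show that *every* pattern of "changed" and "unchanged" on this graph can be realized by networks, whereas separate methods can express few patterns.

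**Constants.** Choose an integer $D\ge3$ with
$$\sqrt{k\log(4ekD)/D}\le\eta/4. \tag{4}$$
For a parameter $K\ge2$, define $\sigma,\beta>0$, $\rho$ and $\gamma$ by
$$
\sigma=\frac{\eta}{96KD},\qquad\cosh(2\beta)=\frac1\sigma,\qquad\rho=2\beta+1,\qquad\gamma=\tfrac17e^{-8\beta-2\rho}.
$$
Let $J$ and $R$ be positive integers with $2J+2\le m$ and $R\le\sigma^2J$. Put
$$z_j=x_{2j-1}x_{2j}\quad(j\le J),\qquad y=x_{2J+1}x_{2J+2}.$$
After relabelling the nodes, we may assume that $y=f_{t_0}$.

**The index graph.** The vertices of the following graph index networks. We call its edges *links*, to distinguish them from the edges of an MN. Write $\mathcal N(w)=\{h:\mathrm{dist}(h,w)\le R\}$.

**Lemma 1.** *There are a finite $D$-regular bipartite graph $\Gamma$, with sides $V_p,V_q$ and girth greater than $2R+1$, and vertex labels $a(w)\in\{-1,1\}^J$ with two properties. The labels of linked vertices differ in exactly one coordinate. All but a fraction $\eta/8$ of the vertices $w$ satisfy*
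$$
\sum_{h\in\mathcal N(w)\setminus\{w\}}(3K)^{\mathrm{dist}(h,w)}\sigma^{\Delta(h,w)}\le1, \tag{5}
$$
*where $\Delta(h,w)$ is the Hamming distance between $a(h)$ and $a(w)$.*

A vertex satisfying (5) is *good*, and a link is good if both its ends are. We write links as $(w,w')$ with $w\in V_p$ and $w'\in V_q$.

**The networks.** Assign an arbitrary bit $\xi_{ww'}\in\{0,1\}$ to each link. Crossing the link from $w'$ to $w$ gains $\xi_{ww'}$, and crossing it backwards gains $-\xi_{ww'}$. For $h\in\mathcal N(w)$, let $H(h,w)$ be the total gain along the unique shortest path from $h$ to $w$. Define a distribution on $\mathcal N(w)\times\{-1,1\}^m$ by
$$
\mu^w(h,x)\propto\exp\Big(\beta\sum_{j=1}^J\big(a_j(w)+a_j(h)\big)z_j+\kappa H(h,w)\,y\Big). \tag{6}
$$
Let $Q^w$ be its marginal on $x$.

For a link $(w,w')$ whose labels differ in coordinate $j$, define $\theta=\theta^{ww'}$ by
$$
\theta^\top f=\beta\big(a_j(w)-a_j(w')\big)z_j+\kappa\,\xi_{ww'}\,y. \tag{7}
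$$
This changes at most two edges. It changes $t_0$ exactly when $\xi_{ww'}=1$. Tilts of $\mu^w$ are defined as in Section 2.1.

**Lemma 2.** *For every good link, $\mathrm{TV}\big(\mu^w,(\mu^{w'})_\theta\big)\le e^{2\rho}K^{-R}$.*

**Lemma 3.** *For every good link, the pair $P=(Q^{w'})_\theta$, $Q=Q^{w'}$ satisfies Assumptions 1 and 2 with $d=2$ and $\tau=0$. Both networks have width at most $\max(2\beta,\kappa(R+1))$.*

**Lemma 4.** *For every separate method of complexity $k$, there is a choice of $\xi$ with the following property. Attach any distributions on $\{-1,1\}^m$ to the vertices of $\Gamma$. Then, for some good link $(w,w')$, when $X_p$ is sampled at $w$ and $X_q$ at $w'$, the decision on $t_0$ equals $\xi_{ww'}$ with probability at most $1/2+\eta/2$.*

Lemma 4 counts sign patterns, an idea from Alon, Frankl and Rödl [10]. The four lemmas are proved in Appendices A.1–A.4.

### 4.2 Sample Complexity

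We now prove Theorem 1. The assumptions and Definition 1 are symmetric in $P$ and $Q$, so we may assume that $n_p\le n_q$. Take
$$K=2,\qquad J=\lfloor m/2\rfloor-1,\qquad R=\big\lfloor\min(\sigma^2J,\ B/\kappa-1)\big\rfloor.$$
If $B_0$ is large enough, then
$$B\ge2\beta,\qquad R\ge\tfrac{\sigma^2}4\min(m,B/\kappa),\qquad 2^{R/2}\ge2e^{2\rho}/\eta.$$
With $c=\sigma^2(\log2)/8$, condition (2) gives $n_p\le2^{R/2}$.

Choose $\xi$ by Lemma 4 and build the networks (6). Take the link $(w,w')$ that the lemma supplies for these networks, and set $Q=Q^{w'}$ and $P=Q_\theta$. By Lemma 3, this pair satisfies Assumptions 1–3.

By Lemma 2, drawing $X_p$ from $P$ instead of $Q^w$ changes the probability of any event by at most $n_pe^{2\rho}2^{-R}\le\eta/2$. The decision on $t_0$ is therefore correct with probability at most $1/2+\eta$. ∎

## 5. Analysis of Assumptions: Ising Models

The networks $Q^w$ have unchanged interactions of high order. The density ratio formulation permits this, but one may wonder whether the gap depends on it. The next theorem shows that a large gap remains for fully observed pairwise models.

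**Theorem 3.** *For every $k\ge1$, $\eta\in(0,1/2)$ and $A>0$ there are constants $\rho,\gamma,m_0$ such that the following holds. Let $m\ge m_0$, $\kappa\in(0,1]$ and $\min(n_p,n_q)\le m^A$. Fix an edge $t_0$ and a separate method of complexity $k$. Then there are Ising models $P,Q$ such that:*

- *Assumptions 1 and 2 hold with $d=2$ and $\tau=m^{-1/3}$;*
- *the method decides correctly whether $t_0\in S$ with probability at most $1/2+\eta$.*

For large $m$, Proposition 1 applies to all such pairs, so KLIEP needs only $O(\kappa^{-2}\log m)$ samples. The proof, in Appendix A.7, makes the hidden variable $h$ observable. It spreads $h$ over large blocks of spins, so that no single feature is much affected.

## 6. Discussion

### 6.1 Additivity of Estimated Changes

True changes between three networks add up: $\theta^{a,b}+\theta^{b,c}=\theta^{a,c}$. This identity underlies the joint formulation in Section 8.3 of [2]. It is natural to want an estimator with the same property:
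$$\tilde\theta(X,Y)+\tilde\theta(Y,Z)=\tilde\theta(X,Z)\quad\text{for all datasets }X,Y,Z.$$
Fixing $Z$ gives $\tilde\theta(X,Y)=\tilde\theta(X,Z)-\tilde\theta(Y,Z)$, a difference of separate fits. By Theorem 1, *every additive estimator needs $e^{\Omega(m)}$ samples* to reach a small constant entrywise error on the class with $\kappa=1$ and $B=m$. KLIEP is not additive, and no sample-efficient estimator on this class can be.

### 6.2 Direction of the Change

The proofs are unchanged if $\xi$ takes values in $\{-1,1\}$. Hence a separate method cannot tell whether $t_0$ was strengthened or weakened, even when told that it changed. In particular, reading signs from differences of separate fits is not sign consistent under (2), however the reported edges are selected.

### 6.3 Limitations

Definition 1 excludes fits that use both datasets, such as the fused lasso. The constants $\rho$ and $\gamma$ depend on $k$, although in Theorem 1 both $e^\rho$ and $1/\gamma$ are polynomial in $k/\eta$. We do not claim that (3) can be computed efficiently. The Ising models in Theorem 3 have large weights, and we do not know whether an exponential lower bound holds within the Ising family.

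## Appendix A. Proofs

We repeatedly use the following fact, which follows from $\mathrm{Var}(G)=\min_s\mathbb E(G-s)^2$. For two distributions $Q,Q'$,
$$
Q'\ge\alpha Q\ \text{ pointwise}\quad\Longrightarrow\quad\mathrm{Cov}_{Q'}[f]\succeq\alpha\,\mathrm{Cov}_Q[f]. \tag{8}
$$

### A.1 Proof of Lemma 1

Finite $D$-regular graphs of arbitrarily large girth exist [11]. Passing to a bipartite double cover gives a bipartite one, $\Gamma_0$, of girth greater than $2R+1$. Colour its links independently and uniformly from $\{1,\dots,J\}$.

Let $\Gamma$ have vertices $(w_0,a)$, with $w_0\in\Gamma_0$ and label $a\in\{-1,1\}^J$. Link $(w_0,a)$ to $(w_0',a^{\oplus j})$ whenever $w_0w_0'$ is a link of colour $j$. This is a covering graph of $\Gamma_0$, so it is $D$-regular, bipartite, and of no smaller girth.

A path of length $i\le R$ from a fixed vertex is the lift of a path in $\Gamma_0$. The links of that path are distinct, so their colours are independent. Track the Hamming distance $\Delta$ from the initial label. Given the past, it decreases by one with probability at most $R/J\le\sigma^2$, and otherwise increases by one. Each step therefore multiplies $\sigma^\Delta$, in conditional expectation, by at most $\sigma^2\sigma^{-1}+\sigma=2\sigma$.

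There are at most $D^i$ such paths. The expectation of the left side of (5) is thus at most
$$\sum_{i\ge1}(6KD\sigma)^i=\sum_{i\ge1}(\eta/16)^i\le\eta/8.$$
By Markov's inequality, the expected fraction of vertices violating (5) is at most $\eta/8$. Some colouring does at least this well. ∎

### A.2 Proof of Lemma 2

Summing (6) over $x$ gives
$$\mu^w(h)\propto\sigma^{\Delta(h,w)}\cosh(\kappa H(h,w)).$$
This weight equals $1$ at $h=w$. Since $\kappa\le1$ and $|H|\le\mathrm{dist}$, it is at most $\sigma^{\Delta(h,w)}3^{\mathrm{dist}(h,w)}$. For good $w$, inequality (5) therefore gives
$$
\mu^w(h=w)\ge\tfrac12,\qquad\mu^w\big(\mathrm{dist}(h,w)=i\big)\le K^{-i}\quad(i\ge1). \tag{9}
$$

Let $I=\mathcal N(w)\cap\mathcal N(w')$. For $h\in I$, the shortest paths from $h$ to $w$ and to $w'$, together with the link, form a closed walk of length at most $2R+1$. By the girth condition, this walk lies in a tree. It crosses each link equally often in both directions, so its total gain is zero:
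$$H(h,w)=H(h,w')+\xi_{ww'}.$$

By (6) and (7), $\mu^w$ and $(\mu^{w'})_\theta$ are therefore proportional on $\{h\in I\}$. Their total variation distance is at most the larger of the masses they give to $\{h\notin I\}$.

Under $\mu^w$, that event forces $\mathrm{dist}(h,w)=R$, so its mass is at most $K^{-R}$. The same bound holds under $\mu^{w'}$, and tilting multiplies it by at most $e^{2\rho}$. ∎

### A.3 Proof of Lemma 3

The non-zero entries of $\theta$ have magnitudes $2\beta\ge1$ and possibly $\kappa$. This gives Assumption 1.

Fix $h$. Both before and after tilting, the coefficient of each $z_j$ is at most $2\beta$ in magnitude, and that of $y$ is at most $\kappa(R+1)$. Each spin occurs in at most one of these terms. A bound on the effect of flipping a spin survives summation over $h$, which proves the width bound.

For Assumption 2, fix a good vertex $w$ and write
$$
\mathrm{Cov}_{Q^w}[f]=\mathbb E\,\mathrm{Cov}[f\mid h]+\mathrm{Cov}\big[\mathbb E[f\mid h]\big].
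$$

Given $h$, the spins split into independent groups: the $J+1$ pairs and the remaining singletons. The law of each group is invariant under flipping that group. A feature joining two groups therefore has mean zero. It is also uncorrelated with every feature that does not join the same two groups. The features $z_1,\dots,z_J,y$ are independent. Hence $\mathrm{Cov}[f\mid h]$ is block diagonal, with blocks of order at most $4$ and entries at most $1$ in magnitude. Its eigenvalues are at most $4$.

When $h=w$, each block involves at most two groups. Their joint law is at least $e^{-8\beta}$ times the uniform law, under which the features are centred and orthonormal. By (8), the eigenvalues of $\mathrm{Cov}[f\mid h=w]$ are at least $e^{-8\beta}$.

Finally,
$$\mathbb E[z_j\mid h]=\tanh\big(\beta(a_j(w)+a_j(h))\big),\qquad\mathbb E[y\mid h]=\tanh(\kappa H(h,w)).$$
Consequently $\|\mathbb E[f\mid h]-\mathbb E[f\mid h=w]\|_2^2\le\mathrm{dist}(h,w)+1$. By (9), the expectation of this is at most $3$, which bounds the trace of $\mathrm{Cov}[\mathbb E[f\mid h]]$.

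The eigenvalues of $\mathrm{Cov}_{Q^w}[f]$ thus lie in $[e^{-8\beta}/2,\,7]$. Apply this at $w'$. By (8), tilting costs at most a factor $e^{2\rho}$ on either side, so Assumption 2 holds with $\tau=0$. ∎

### A.4 Proof of Lemma 4

We use Warren's theorem in the following form [12, 13]. A list of $M$ real polynomials of degree at most $k$ in $L\le M$ variables takes at most $(8ekM/L)^L$ sign vectors in $\{-,0,+\}^M$.

Let $\Gamma$ have $N$ vertices, and hence $DN/2$ links. Fix the comparison $\phi$. As the vectors $\alpha_w\in\mathbb R^k$ vary, the pattern $(\phi(\alpha_w,\alpha_{w'}))_{(w,w')}$ is determined by the signs of $kDN/2$ polynomials in $kN$ variables. There are therefore at most $(4ekD)^{kN}$ patterns.

Let $\mathcal A(\phi,\xi)$ be the largest fraction of links on which one of these patterns agrees with $\xi$. For uniformly random $\xi$, the agreement with a fixed pattern has mean $1/2$ and is sub-Gaussian with variance proxy $1/(2DN)$. The maximal inequality and (4) give
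$$
\mathbb E_\xi\,\mathcal A(\phi,\xi)\le\tfrac12+\sqrt{k\log(4ekD)/D}\le\tfrac12+\tfrac\eta4 .
$$
Averaging over the randomness of the method, we find a fixed $\xi$ with $\mathbb E_\phi\,\mathcal A(\phi,\xi)\le1/2+\eta/4$.

Now attach any distributions to the vertices. Draw one independent dataset at each vertex, of size $n_p$ on $V_p$ and $n_q$ on $V_q$. Using one draw of the method's randomness, apply $g_p$ on $V_p$ and $g_q$ on $V_q$. The resulting decisions form one of the patterns above. Their probability of agreeing with $\xi$, averaged over the links, is therefore at most $1/2+\eta/4$.

Since $\Gamma$ is regular, at least a fraction $1-\eta/4$ of the links are good. On some good link, the probability of agreement is at most
$$\frac{1/2+\eta/4}{1-\eta/4}\le\frac12+\frac\eta2. \qquad ∎$$

### A.5 Proof of Proposition 1

Put $\delta=\sqrt{8\log m/\min(n_p,n_q)}$. A *monomial* is a product $x^U=\prod_{u\in U}x_u$, possibly empty.

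**Lemma 5.** *With probability at least $1-8m^{-3}$, the following holds for $(\hat Q,Q)$ and likewise for $(\hat P,P)$. For all $\omega\in\mathbb R^E$ and all monomials $\chi$ of degree at most $4$,*
$$
\big|\mathbb E_{\hat Q}[\chi e^{\omega^\top f}]-\mathbb E_Q[\chi e^{\omega^\top f}]\big|\le4\delta e^{2\|\omega\|_1}.
$$

*Proof.* By Hoeffding's inequality, $|\mathbb E_{\hat Q}x^U-\mathbb E_Qx^U|>|U|\delta$ has probability at most $2m^{-4|U|}$. The sum over non-empty $U$ is at most $4m^{-3}$, and the same holds for $P$. Suppose that none of these events occurs.

Let $s=\|\omega\|_1$. The function $\chi(\omega^\top f)^i$ is a combination of monomials of degree at most $4+2i$, with total absolute coefficient at most $s^i$. Expanding the exponential bounds the deviation by
$$\delta\sum_{i\ge0}(4+2i)\frac{s^i}{i!}=\delta(4+2s)e^s\le4\delta e^{2s}. \qquad ∎$$

We work on this event. The gradient is
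$$\nabla\ell(\theta^*)=-\mathbb E_{\hat P}f+\frac{\mathbb E_{\hat Q}[fe^{\theta^{*\top}f}]}{\mathbb E_{\hat Q}[e^{\theta^{*\top}f}]},$$
and its population version vanishes. The entries of the quotient lie in $[-1,1]$, and $N(\theta^*)\ge e^{-\rho}$. Hence
$$\|\nabla\ell(\theta^*)\|_\infty\le4\delta+8e^{3\rho}\delta\le\lambda/2.$$

Let $\zeta=\hat\theta-\theta^*$. Optimality in (1) and Taylor's theorem give, for some $\bar\theta$ with $\|\bar\theta\|_1\le\rho$,
$$
0\le\tfrac12\zeta^\top\nabla^2\ell(\bar\theta)\zeta\le\tfrac{3\lambda}2\|\zeta_S\|_1-\tfrac\lambda2\|\zeta_{S^c}\|_1 .
$$
In particular, $\|\zeta\|_1\le4\sqrt d\,\|\zeta\|_2$.

By (8), $\nabla^2\ell(\bar\theta)=\mathrm{Cov}_{\hat Q_{\bar\theta}}[f]\succeq e^{-2\rho}\mathrm{Cov}_{\hat Q}[f]$. By Lemma 5, $\mathrm{Cov}_{\hat Q}[f]$ is within $12\delta$ of $\mathrm{Cov}_Q[f]$ entrywise. For large $C$ we obtain
$$
\zeta^\top\mathrm{Cov}_{\hat Q}[f]\,\zeta\ge\big(\gamma-16d(\tau+12\delta)\big)\|\zeta\|_2^2\ge\tfrac\gamma2\|\zeta\|_2^2 .
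$$
It follows that $\|\zeta\|_2\le6e^{2\rho}\lambda\sqrt d/\gamma$, which is less than $\kappa/2$ for large $C$. ∎

### A.6 Proof of Theorem 2

Fix $t=(u,v)$ and put $F(Q)=\min_{\zeta\in Z_t}o_t(Q_\zeta)$. Then
$$g_t(Q)=\max_{\omega\in\Omega_t}\{F(Q_\omega)-\nu\|\omega\|_1\}.$$
This is a Lipschitz envelope in the sense of McShane [14], taken over tilts. Tilting by $s$ on the edge $t$ adds exactly $s$ to $o_t$, and hence to $F$.

*Step 1: the maximizer stays away from the boundary.* Suppose that the conditional log odds of $x_u$ given all other variables lie in $[-2B,2B]$. Then so do its log odds given $x_v$ alone, and therefore $|o_t|\le B$. The same holds with $u$ and $v$ exchanged.

A tilt $\zeta\in Z_t$ does not involve $x_u$, so it preserves the conditional law of $x_u$. Thus $F(Q)\ge-B$.

Given $\omega\in\Omega_t$, let $\zeta\in Z_t$ be the negative of the restriction of $\omega$ to edges incident to $v$. Then $\omega+\zeta$ does not involve $x_v$, so it preserves the conditional law of $x_v$. Thus $F(Q_\omega)\le B$.

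Comparing with $\omega=0$, we see that any maximizer $\omega^*$ satisfies $\|\omega^*\|_1\le2B/\nu=r-\rho$.

*Step 2: the errors cancel.* Let $\theta'$ be $\theta^*$ with its entry at $t$ set to zero. By Step 1, $\omega^*-\theta'\in\Omega_t$. The distribution $P_{\omega^*-\theta'}$ is $Q_{\omega^*}$ tilted by $\theta^*_t$ on $t$. Hence
$$
g_t(P)\ge F(Q_{\omega^*})+\theta^*_t-\nu\|\omega^*\|_1-\nu\rho=g_t(Q)+\theta^*_t-\varepsilon/2 .
$$
Exchanging $P$ and $Q$ gives
$$|g_t(P)-g_t(Q)-\theta^*_t|\le\varepsilon/2. \tag{10}$$

*Step 3: sampling error.* Only tilts with $\|\omega\|_1\le2r$ occur in (3). For these, put
$$M_{ab}(\omega)=\mathbb E_Q\big[\mathbf 1\{x_u=a,x_v=b\}e^{\omega^\top f}\big].$$
The normalization cancels in the odds ratio, so $o_t(Q_\omega)=\frac14\sum_{a,b}ab\log M_{ab}(\omega)$. Assumption 3 gives
$$M_{ab}(\omega)\ge e^{-2r}(1+e^{2B})^{-2}\ge\tfrac14e^{-2r-4B}.$$

The indicator is an average of four signed monomials. On the event of Lemma 5, the empirical version of $M_{ab}(\omega)$ therefore has relative error at most $16\delta e^{6r+4B}$, uniformly in $t,a,b,\omega$. This is at most $\varepsilon/8$ when
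$$\min(n_p,n_q)\ge2^{17}\varepsilon^{-2}e^{12r+8B}\log m.$$
Since $r\le5B\rho/\varepsilon$, the hypothesis of the theorem implies this condition.

Each logarithm is then accurate to $\varepsilon/4$. Maxima and minima preserve uniform bounds, so $|g_t(\hat Q)-g_t(Q)|\le\varepsilon/4$. The same holds for $P$, and (10) completes the proof. ∎

### A.7 Proof of Theorem 3

Assume that $n_p\le n_q$, and use Section 4.1 with
$$
K=D^{6(A+1)},\qquad R=\Big\lfloor\frac{\log m}{6\log D}\Big\rfloor,\qquad J=\lceil R/\sigma^2\rceil .
$$
Then $K^{-R}\le Km^{-A-1}$ and $J=O(\log m)$. Choose $\xi$ by Lemma 4. Let $L$ be the largest odd integer not exceeding $\sqrt m$. Throughout, $m$ is sufficiently large.

*Step 1: an encoding that does not depend on $w$.* By greedy colouring, give each vertex of $\Gamma$ one of $M\le D^{2R+1}\le Dm^{1/3}$ *types*, so that distinct vertices within distance $2R$ have different types. From $(h,x_1,\dots,x_{2J+2})$, form the bits
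$$
b_i=\mathbf 1\{h\text{ has type }i\}\quad(i\le M),\qquad b'_j=\mathbf 1\{x_{2j-1}=x_{2j}=1\}\quad(j\le J+1).
$$
Then produce $m$ spins as follows.

1. Keep $x_1,\dots,x_{2J+2}$ and discard $h$.
2. Independently represent each bit $b$ by a block of $L$ spins, drawn uniformly subject to having sum $2b-1$.
3. So far $O(m^{5/6})$ spins have been used. Add independent uniform spins to reach $m-1$.
4. Draw an independent uniform spin $x_m$, and multiply every other spin by it.

Let $\tilde Q^w$ be the image of $\mu^w$. The encoding preserves $z_1,\dots,z_J,y$, so it commutes with the tilts (7).

*Step 2: $\tilde Q^w$ is a limit of Ising models.* Any function of $h\in\mathcal N(w)$ is a linear function of $(b_i)$. Also,
$$x_{2j-1}x_{2j}=4b'_j-x_{2j-1}-x_{2j}-1.$$
The exponent in (6) is therefore a quadratic polynomial in $(x,b,b')$.

Put $\bar x=(1+x)/2$. The attainable values of $(x,b,b')$ are exactly the zeros of the non-negative quadratic
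$$
\Big(\sum_ib_i-1\Big)^2+\sum_{i\text{ not a type in }\mathcal N(w)}b_i+\sum_j\Big(\bar x_{2j-1}\bar x_{2j}-2b'_j(\bar x_{2j-1}+\bar x_{2j})+3b'_j\Big).
$$
The last sum is Rosenberg's penalty for a product of bits [15].

Replace each bit by $(1+s)/2$, where $s$ is the sum of its block. Add a sufficiently large multiple of $\sum_{\rm blocks}(s^2-1)$, which is non-negative because $L$ is odd. The result is a non-negative quadratic $W$ in the spins, whose zeros are exactly the valid encodings.

Both values of a bit have the same number of encodings. Hence the law of the first $m-1$ spins, before the final multiplication, is proportional to $e^G\mathbf 1\{W=0\}$ for a quadratic $G$. This is the limit of the laws proportional to $e^{G-TW}$ as $T\to\infty$. The final multiplication turns linear terms into couplings with $x_m$. Thus $\tilde Q^w$ is a limit of Ising models.

*Step 3: Assumption 2.* For a good link, put $\tilde Q=\tilde Q^{w'}$ and $\tilde P=\tilde Q_\theta$. If the blocks were replaced by independent uniform spins, the encoding would return the two networks of Lemma 3, because these are invariant under a global flip.

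In a block with sum $s=\pm1$, let $c_i$ be the mean of a product of $i$ distinct spins. Multiplying this product by the block sum gives
$$sc_i=ic_{i-1}+(L-i)c_{i+1}.$$
Therefore
$$c_1=\frac sL,\qquad c_2=-\frac1L,\qquad c_3=-\frac{3s}{L(L-2)},\qquad c_4=\frac3{L(L-2)}.$$
All four have magnitude at most $1/L$ when $L\ge5$.

Each feature is a monomial of degree at most $2$ in the spins before the final multiplication. Replacing the blocks by uniform spins changes each moment of degree at most $4$ by at most $1/L$. It thus changes each entry of the Fisher information matrix by at most $3/L<m^{-1/3}$. By Lemma 3, $\tilde P$ and $\tilde Q$ satisfy the covariance condition of Assumption 2 with room to spare.

*Step 4: conclusion.* Apply Lemma 4 to the family $(\tilde Q^w)$, and take the resulting link. The encoding cannot increase total variation, so Lemma 2 gives
$$n_p\,\mathrm{TV}(\tilde Q^w,\tilde P)\le e^{2\rho}K/m\le\eta/4.$$
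On $(\tilde P,\tilde Q)$, the decision is therefore correct with probability at most $1/2+3\eta/4$.

Let $Q$ be the Ising model from Step 2 that approximates $\tilde Q$ with penalty $T$, and let $P=Q_\theta$. Then $P$ is also an Ising model, and Assumption 1 holds. The sample space is finite, so as $T\to\infty$ the covariances and the success probability converge to those of $(\tilde P,\tilde Q)$. Any sufficiently large $T$ gives the required pair. ∎
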